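# Local Rademacher Complexity: optimal estimation of the fixed point with and without unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest ratio within which the fixed point $r_n^*$ of the Expected Local Rademacher Complexity can be bracketed from $n$ samples, in the worst case over $[-1,1]$-valued losses and in the regime $nr_n^*\to\infty$. With the normalization $2/n$, this ratio is $(3+\sqrt5)/2$, and it is $2$ for losses with values in $\{-1,0,1\}$. In the worst case, no number of unlabeled samples improves it. When the square of the loss does not depend on the label, unlabeled samples can help. For any number of them that is a multiple of $n$, we find the optimal ratio in terms of the decay of the fixed point with the sample size.

*Keywords:* Statistical learning theory; Local Rademacher Complexity; Unlabeled samples; Contraction inequality; Minimax estimation

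## 1. Introduction

Local risk bounds summarize a learning problem by one number, the fixed point $r_n^*$ of a localized Rademacher average (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006; Koltchinskii & Panchenko, 2000). This number depends on the unknown distribution, so it has to be replaced by an estimate. Known estimates are accurate up to a constant factor (Bartlett, Mendelson, & Philips, 2010; Koltchinskii, 2006; Wainwright, 2019, Proposition 14.25). In Theorem 4.2 of Bartlett et al. (2005), for example, the factor is in the thousands. Oneto, Ghio, Ridella, and Anguita (2015) sharpened local risk bounds by means of self-bounding functions and unlabeled samples, and their work suggests a question: how accurately can the fixed point be estimated at all, and how much do unlabeled samples contribute?

For the global complexity the answer is simple. Its empirical version is self-bounding, so the relative error vanishes as soon as the complexity is large compared with $1/n$ (Boucheron, Lugosi, & Massart, 2013). For the local fixed point we are not aware of any result showing that a constant factor must be lost. The closest negative result, by Bartlett et al. (2010), concerns a different quantity, the risk of the empirical minimizer.

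In this paper we show that a constant factor must be lost, and we compute it. Say that an estimator $\tilde r$ *achieves the ratio* $G$ if $r_n^*\le\tilde r\le Gr_n^*$ with probability tending to one as $nr_n^*\to\infty$. With the normalization of Oneto et al. (2015), the infimum of the ratios achievable in the worst case is as follows.

| Available data | Values in $[-1,1]$ | Values in $\{-1,0,1\}$ |
|---|---|---|
| $n$ labeled samples | $(3+\sqrt5)/2$ | $2$ |
| $n$ labeled samples and the exact input distribution | $(3+\sqrt5)/2$ | $2$ |
| $n$ labeled and $(m-1)n$ unlabeled samples, squared loss independent of the label | $(1+\sqrt{1+4\tau})^2/4$ | $1+\tau$ |

In the last row $m\ge2$ is an integer, the worst case is over problems with $r_{mn}^*\le\theta^2r_n^*$ for a given $\theta\in[1/m,1]$, and $\tau=(m\theta-1)/(m-1)$. With the normalization of Bartlett et al. (2005), the first two rows read $4$ and $3$.

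The argument has three parts. First, we introduce an estimator that measures the radius of a function only on the samples where its sign is opposite to the Rademacher variable. Its analysis rests on a contraction inequality for one-sided deviations that avoids symmetrization. Second, we analyze the estimator that measures the radius on unlabeled samples, a use of such samples that goes back to Schuurmans (1997) and Kääriäinen (2005). Third, we prove matching lower bounds. They hold for finite classes, known to the estimator, on which $nr_n^*$ is at least a constant times the pseudo-dimension.

## 2. The learning framework

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent samples with distribution $\mu$. We observe $Z_1,\dots,Z_n$. In Section 4 we also observe the inputs $X_{n+1},\dots,X_N$, where $N=mn$, and we put $n_u=N-n$. For a function $f$ we write

$$L(f)=\mathbb E f(Z_1),\qquad \hat L_n(f)=\frac1n\sum_{i=1}^nf(Z_i),\qquad \hat L_u(f)=\frac1{n_u}\sum_{i=n+1}^Nf(Z_i).$$

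The Rademacher variables $\sigma_i$ are independent uniform signs, independent of the samples. We put $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

A slope $\lambda>0$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change from line to line.

### 2.1. Definitions

**Definition 2.1.** A space of losses $\mathcal L$ is a countable set of measurable functions $\ell:\mathcal X\times\mathcal Y\to[-1,1]$, not all zero almost surely. Its star-shaped and localized versions are

$$\mathcal L^s=\{\alpha\ell:\alpha\in[0,1],\ \ell\in\mathcal L\},\qquad \mathcal L^s_r=\{f\in\mathcal L^s:L(f^2)\le r\}.$$

We call $\mathcal L$ *ternary* if its members take values in $\{-1,0,1\}$. We say that it has *label-free squares* if $\ell(x,y)^2$ does not depend on $y$.

Negative values are allowed in order to include excess losses. For instance, the excess zero-one loss of a binary classifier $h$ over a fixed reference $h_0$ is ternary, and its square $\mathbf 1\{h(x)\ne h_0(x)\}$ is label-free. Every supremum below is unchanged if $\alpha$ is restricted to rational values, and is therefore measurable.

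**Definition 2.2.** The Rademacher sum and the Expected Local Rademacher Complexity are

$$\hat S_n(f)=\frac2n\sum_{i=1}^n\sigma_if(Z_i),\qquad \psi_n(r)=\mathbb E\sup_{f\in\mathcal L^s_r}\hat S_n(f).$$

The fixed point $r_n^*$ is the positive solution of $\psi_n(r)=\lambda r$.

The normalization of Oneto et al. (2015) corresponds to $\lambda=1$, and that of Bartlett et al. (2005) to $\lambda=2$.

**Definition 2.3.** The one-sided empirical square error is

$$\hat W_n(f)=\frac2n\sum_{i=1}^n\big(\sigma_if(Z_i)\big)_-^2 .$$

The empirical complexities, without and with unlabeled samples, are

$$\hat\psi(r)=\sup\{\hat S_n(f):f\in\mathcal L^s,\ \hat W_n(f)\le r\},$$

$$\hat\psi_u(r)=\sup\{\hat S_n(f):f\in\mathcal L^s,\ \hat L_u(f^2)\le r\}.$$

Their fixed points are $\hat r=\sup\{r\ge0:\hat\psi(r)\ge\lambda r\}$ and $\hat r_u=\sup\{r\ge0:\hat\psi_u(r)\ge\lambda r\}$.

Note that $\mathbb E\hat W_n(f)=L(f^2)$ for each fixed $f$, and that $\hat W_n$ is convex. Both estimators use a single draw of the signs, as in Koltchinskii and Panchenko (2000). Taking a median over the signs gives non-randomized estimators and, by Markov's inequality, at most doubles the failure probabilities below.

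**Definition 2.4.** For $t\ge0$, let

$$\Gamma(t)=\Big(\frac{1+\sqrt{1+4t}}2\Big)^2\ \text{ for general spaces},\qquad \Gamma(t)=1+t\ \text{ for ternary spaces}.$$

Each statement involving $\Gamma$ is asserted in both versions. The known inequalities that we use are stated in Appendix A, and the elementary properties of fixed points in Appendix B.

## 3. Estimating the fixed point without unlabeled samples

In this section we prove that $\hat r$ lies between $r_n^*$ and $\Gamma(\lambda)r_n^*$, up to a relative error that vanishes as $nr_n^*\to\infty$.

The proof has four steps. Lemma 3.1 shows that selecting a function by maximizing $\hat S_n$ does not inflate $\hat W_n$ on average, and Lemma 3.2 deduces the lower estimate for $\hat r$. Lemma 3.3 bounds $L(f^2)$ by an empirical square error plus the deviation of a Lipschitz function of $f$. Theorem 3.4 and Corollary 3.5 bound this deviation by $\psi_n$, with leading constant one. Theorem 3.6 combines these results.

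We will use the following observation twice. On any finite set,

$$f\in\arg\max F,\quad f'\in\arg\max(F+H)\quad\Longrightarrow\quad H(f')\ge H(f). \tag{1}$$

Ties between maximizers are always broken by a fixed order.

**Lemma 3.1.** *Let $\mathcal G\subset\mathcal L^s_r$ be finite, and let $\hat f$ maximize $\hat S_n$ over $\mathcal G$. Then $\mathbb E\hat W_n(\hat f)\le r$.*

**Proof.** Let $\hat f_i$ be the maximizer when the $i$-th term of $\hat S_n$ is deleted. By (1), $\sigma_i\hat f(Z_i)\ge\sigma_i\hat f_i(Z_i)$. The map $y\mapsto y_-^2$ is non-increasing, and $\hat f_i$ is independent of $(\sigma_i,Z_i)$. Hence

$$2\,\mathbb E\big(\sigma_i\hat f(Z_i)\big)_-^2\le2\,\mathbb E\big(\sigma_i\hat f_i(Z_i)\big)_-^2=\mathbb EL(\hat f_i^2)\le r .$$

Averaging over $i$ completes the proof. ∎

**Lemma 3.2.** *For $0<\varepsilon\le1$,*

$$\mathbb P\{\hat r<(1-\varepsilon)r_n^*\}\le\frac C\varepsilon\,e^{-c\varepsilon^2nr_n^*}.$$

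**Proof.** Put $r=r_n^*$ and $\delta=\varepsilon/9$. By monotone convergence there is a finite $\mathcal G\subset\mathcal L^s_r$ whose maximizer $\hat f$ satisfies $\mathbb E\hat S_n(\hat f)\ge(1-\delta)\lambda r$. By (A.1),

$$\mathbb P\{\hat S_n(\hat f)<(1-2\delta)\lambda r\}\le2e^{-c\delta^2nr}. \tag{2}$$

We may assume that the right-hand side is at most $\delta/4$, since otherwise the lemma is trivial.

For $j=2,3$, let $\mathcal E_j$ be the set of values of $\xi=(\sigma_i,Z_i)_{i\le n}$ for which some $f\in\mathcal G$ satisfies

$$\hat S_n(f)\ge(1-j\delta)\lambda r,\qquad \hat W_n(f)\le(1+j\delta)r. \tag{3}$$

By Lemma 3.1 and Markov's inequality, $\hat W_n(\hat f)\le(1+\delta)r$ with probability at least $\delta/(1+\delta)\ge\delta/2$. Together with (2), this gives $\mathbb P(\mathcal E_2)\ge\delta/4$. On $\mathcal E_3$ we have $\hat r\ge(1-\varepsilon)r$, by (B.3). It therefore suffices to prove

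$$\mathbb P(\mathcal E_2)\,\mathbb P(\mathcal E_3^c)\le Ce^{-c\delta^2nr}. \tag{4}$$

We apply the convex distance inequality to random swaps, in the manner of Panchenko (2003). Let $\xi'$ be an independent copy of $\xi$. By (A.3),

$$\mathbb E\max_{f\in\mathcal G}\big[\hat L_n(f^2)-L(f^2)\big]\le2\psi_n(r)=2\lambda r .$$

Thus, by (A.1), with probability at least $1-4e^{-cnr}$,

$$\max_{f\in\mathcal G}\sum_{i=1}^n\big[f(Z_i)^2+f(Z_i')^2\big]\le4(1+\lambda)nr. \tag{5}$$

For $s\in\{0,1\}^n$, let $\xi^s$ have coordinates $\xi_i$ where $s_i=0$ and $\xi_i'$ where $s_i=1$. If $s$ is uniform, the left-hand side of (4) equals $\mathbb P\{\xi^s\in\mathcal E_2,\ \xi^{1-s}\notin\mathcal E_3\}$. Fix $(\xi,\xi')$ satisfying (5), and define

$$T=\{s:\xi^s\in\mathcal E_2\},\qquad T'=\{s:\xi^s\notin\mathcal E_3\}.$$

The conditional probability of the event is at most $\min\{\mathbb P_s(T),\mathbb P_s(T')\}$, and we may assume that both sets are nonempty.

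Take $s\in T$ and a function $f$ satisfying (3) with $j=2$ at $\xi^s$. Put $a_i=|f(Z_i)|+|f(Z_i')|$, so that $\|a\|_2^2\le8(1+\lambda)nr$. In passing from $s$ to any $s'\in T'$, one of $\hat S_n(f)$ and $\hat W_n(f)$ must change by at least $\min(1,\lambda)\delta r$. Each of them changes by at most $\frac2n\sum_{i:s_i\ne s_i'}a_i$.

Hence every $s\in T$ is at convex distance at least $c\delta\sqrt{nr}$ from $T'$. By (A.2), $\mathbb P_s(T)\mathbb P_s(T')\le e^{-c\delta^2nr}$. Taking square roots and adding the probability that (5) fails proves (4). ∎

We now turn to the upper estimate. The usual argument treats the square as a 2-Lipschitz function. The optimal constant is obtained by first replacing it with a Huber function.

**Lemma 3.3.** *For every $t\ge0$ there are numbers $A\ge1$ and $0<B\le2$ with $A+Bt=\Gamma(t)$, and a non-decreasing 1-Lipschitz function $\phi$ on $[0,1]$ with $\phi(0)=0$, such that for all $f\in\mathcal L^s$ and all finite measures $\nu$,*

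$$L(f^2)\le A\int f^2\,d\nu+B\Big(L(\phi(|f|))-\int\phi(|f|)\,d\nu\Big)_+ . \tag{6}$$

**Proof.** In the ternary case take $A=B=1$ and $\phi(y)=y$. If $f=\alpha\ell$, then $f^2=\alpha|f|$, and (6) follows.

In the general case let $b=\Gamma(t)^{-1/2}\in(0,1]$, which satisfies $1-b=tb^2$. Put

$$A=\frac1{b(2-b)},\qquad B=\frac2{2-b},\qquad \phi(y)=\begin{cases}y^2/(2b),&y\le b,\\ y-b/2,&y\ge b.\end{cases}$$

Then $A+Bt=b^{-2}=\Gamma(t)$. On $[0,b]$ we have $B\phi(y)=Ay^2\ge y^2$. On $[b,1]$ the function $B\phi$ is affine and tangent to $Ay^2$, and it is at least $y^2$ at both endpoints, since $B\phi(1)=1$. Thus $y^2\le B\phi(y)\le Ay^2$ on $[0,1]$, which implies (6). ∎

Bounding the deviation in (6) by symmetrization would cost a factor of two. The next inequality avoids this loss. It is in the spirit of Slepian-type comparisons for infinitely divisible vectors (Samorodnitsky & Taqqu, 1993). For sums with independent centered multipliers, the removal of the symmetrization factor is studied by Khribch and Chérief-Abdellatif (2026).

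**Theorem 3.4.** *Let $P$ be a probability measure and $\eta$ a Poisson process with intensity $nP$. Let $\mathcal G$ be a countable class of measurable $[-1,1]$-valued functions, and let $\chi:[-1,1]\to\mathbb R$ be non-decreasing and 1-Lipschitz. Then*

$$\mathbb E\sup_{g\in\mathcal G}\int\chi(g)\,d(\eta-nP)\le\mathbb E\sup_{g\in\mathcal G}\int g\,d(\eta-nP).$$

**Proof.** By monotone convergence we may take $\mathcal G$ finite. The function $\omega(y)=y-\chi(y)$ is non-decreasing. For $0<s\le1$, the function $\chi_s(y)=(1-s)\chi(y)+sy$ is strictly increasing, and $y=\chi_s(y)+(1-s)\omega(y)$.

Let $g_\eta$ maximize $\int\chi_s(g)\,d(\eta-nP)$. Adding a point $z$ to $\eta$ adds $\chi_s(g(z))$ to this objective. By (1) and strict monotonicity, $g_{\eta+\delta_z}(z)\ge g_\eta(z)$. The Mecke formula (A.4) gives

$$\mathbb E\int\omega(g_\eta)\,d\eta=n\int\mathbb E\,\omega\big(g_{\eta+\delta_z}(z)\big)\,P(dz)\ge n\,\mathbb E\int\omega(g_\eta)\,dP .$$

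Consequently,

$$\mathbb E\max_g\int g\,d(\eta-nP)\ge\mathbb E\int g_\eta\,d(\eta-nP)\ge\mathbb E\max_g\int\chi_s(g)\,d(\eta-nP).$$

Let $s\downarrow0$ and use dominated convergence. ∎

**Corollary 3.5.** *Let $\phi$ be as in Lemma 3.3, and put*

$$\hat D_n(f)=L(\phi(|f|))-\frac2n\sum_{i=1}^n\phi\big((\sigma_if(Z_i))_-\big).$$

*For every $v>0$,*

$$\mathbb E\sup_{f\in\mathcal L^s_v}\hat D_n(f)\le\Big(1+\frac2{\sqrt n}\Big)\psi_n(v)+2\sqrt{\frac vn}.$$

**Proof.** Let $P$ be the law of $\xi_i=(\sigma_i,Z_i)$. Take $\mathcal G=\{(\sigma,z)\mapsto\sigma f(z):f\in\mathcal L^s_v\}$ and $\chi(y)=-\phi(y_-)$. For $g\in\mathcal G$ we have $Pg=0$ and $|P\chi(g)|\le\sqrt v/2$. For a class $\mathcal F$ write

$$\Delta_k(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\sum_{i\le k}\big(g(\xi_i)-Pg\big).$$

Then $\psi_n(v)=\frac2n\Delta_n(\mathcal G)$, and the expectation to be bounded is $\frac2n\Delta_n(\chi\circ\mathcal G)$.

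By Jensen's inequality, $\Delta_k$ is non-negative and non-decreasing, and $\Delta_k/k$ is non-increasing. Therefore

$$\min(1,k/n)\,\Delta_n\le\Delta_k\le\max(1,k/n)\,\Delta_n. \tag{7}$$

Represent $\eta$ as $\sum_{i\le M}\delta_{\xi_i}$, where $M$ is an independent Poisson variable with mean $n$. Since $\mathbb E(M-n)_+=\mathbb E(M-n)_-\le\sqrt n/2$, inequality (7) gives $|\mathbb E\Delta_M-\Delta_n|\le\Delta_n/(2\sqrt n)$.

Replacing the centering $MP$ by $nP$ has no effect for $\mathcal G$, and changes the expected supremum for $\chi\circ\mathcal G$ by at most $\sqrt{nv}/2$. Theorem 3.4 now yields

$$\Big(1-\frac1{2\sqrt n}\Big)\Delta_n(\chi\circ\mathcal G)\le\Big(1+\frac1{2\sqrt n}\Big)\Delta_n(\mathcal G)+\frac{\sqrt{nv}}2,$$

which implies the claim. ∎

**Theorem 3.6.** *For every space of losses, every $\mu$, every $n$ and every $0<\varepsilon\le1$, with probability at least $1-(C/\varepsilon)e^{-c\varepsilon^2nr_n^*}$,*

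$$(1-\varepsilon)\,r_n^*\le\hat r\le(1+\varepsilon)\,\Gamma(\lambda)\,r_n^* .$$

**Proof.** The lower estimate is Lemma 3.2. Put $r=r_n^*$, $\rho=(1+\varepsilon)\Gamma(\lambda)r$ and $v=\Gamma(\lambda)\rho$, and take $A,B,\phi$ from Lemma 3.3 with $t=\lambda$. By (B.2),

$$\psi_n(v)\le\lambda\sqrt{rv}=\frac{\lambda\rho}{\sqrt{1+\varepsilon}}\le\Big(1-\frac\varepsilon4\Big)\lambda\rho .$$

Since $r\le2/\lambda$, the two error terms in Corollary 3.5 sum to at most $C\rho/\sqrt{nr}$. We may assume that this is at most $\varepsilon\lambda\rho/8$: otherwise $\varepsilon^2nr\le C$, and the theorem is trivial. By (A.1), with probability at least $1-4e^{-c\varepsilon^2nr}$,

$$\sup_{f\in\mathcal L^s_v}\hat S_n(f)<\lambda\rho\qquad\text{and}\qquad\sup_{f\in\mathcal L^s_v}\hat D_n(f)<\lambda\rho. \tag{8}$$

Assume (8), and suppose that some $f\in\mathcal L^s$ has $\hat W_n(f)\le\rho$ and $L(f^2)>v$. Shrinking $f$, we may arrange that $L(f^2)=v$ while $\hat W_n(f)\le\rho$ still holds. Apply (6) with $\nu=\frac2n\sum_{i:\sigma_if(Z_i)<0}\delta_{Z_i}$. This gives

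$$v\le A\hat W_n(f)+B\hat D_n(f)_+<(A+B\lambda)\rho=v,$$

a contradiction. Every function admitted in $\hat\psi(\rho)$ thus belongs to $\mathcal L^s_v$. By (8), $\hat\psi(\rho)<\lambda\rho$, and by (B.1), $\hat r\le\rho$. ∎

## 4. Estimating the fixed point with unlabeled samples

In this section $\mathcal L$ has label-free squares, so that $\hat r_u$ can be computed from the observed data. The gain from unlabeled samples is governed by the quotient $r_N^*/r_n^*$, which always lies in $[m^{-2},1]$ by (B.4).

A function that makes $\hat r_u$ too large must correlate with the signs on the labeled samples and also look atypically small on the unlabeled ones. Lemma 4.1 shows that the complexity at sample size $N$ limits the sum of these two effects. Theorem 4.2 converts this into a ratio.

**Lemma 4.1.** *Let $\phi$ be as in Lemma 3.3, let $\kappa=1/(m-1)$, and put*

$$\hat D_u(f)=L(\phi(|f|))-\hat L_u(\phi(|f|)),\qquad \hat J(f)=\hat D_u(f)+\kappa\hat S_n(f).$$

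*Then $\mathbb E\sup_{f\in\mathcal L^s_v}\hat J(f)\le m\kappa\,\psi_N(v)$ for all $v>0$.*

**Proof.** We have

$$n_u\hat J(f)=2\sum_{i\le n}\sigma_if(Z_i)+\sum_{n<i\le N}\big[L(\phi(|f|))-\phi(|f(Z_i)|)\big].$$

Condition on $(\sigma_i,Z_i)_{i\le n}$ and apply (A.3), with the first sum as offset and with the 1-Lipschitz map $y\mapsto-\phi(|y|)$. The expected supremum is at most $\mathbb E\sup_f2\sum_{i\le N}\sigma_if(Z_i)=N\psi_N(v)$. Finally, $N/n_u=m\kappa$. ∎

**Theorem 4.2.** *Let $\mathcal L$ have label-free squares, and let $m\ge1+\lambda$ be an integer. Suppose that $r_{mn}^*\le\theta^2r_n^*$ with $\theta\in[1/m,1]$, and put $\tau=(m\theta-1)/(m-1)$. For $0<\varepsilon\le1$, with probability at least $1-(C/\varepsilon)e^{-c\varepsilon^2nr_n^*}$,*

$$(1-\varepsilon)\,r_n^*\le\hat r_u\le(1+\varepsilon)\,\Gamma(\lambda\tau)\,r_n^* .$$

**Proof.** Put $r=r_n^*$, and note that $\lambda\kappa\le1$ and $m\kappa\theta=\tau+\kappa$.

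*Lower estimate.* Take $\delta=\varepsilon/9$ and $\hat f$ as in (2). This function is independent of the unlabeled samples, and $n_u\ge\lambda n$. By Bernstein's inequality, $\hat L_u(\hat f^2)\le(1+\delta)r$ except with probability $e^{-c\delta^2nr}$. Now use (2) and (B.3).

*Upper estimate.* Take $A,B,\phi$ from Lemma 3.3 with $t=\lambda\tau$. Put $K=\lambda+5$, redefine $\delta=\varepsilon/(6K+6)$, and let $w_j=(1+\delta)^j$. Consider the event on which

$$\sup_{f\in\mathcal L^s_r}\hat S_n(f)\le(1+\delta)\lambda r,\qquad \sup_{f\in\mathcal L^s_{w_j^2r}}\hat J(f)\le\big[\lambda(\tau+\kappa)w_j+\delta w_j^2\big]r\quad\text{for all }j\ge0. \tag{9}$$

By Lemma 4.1 and (B.2), the $j$-th supremum of $\hat J$ has mean at most $\lambda(\tau+\kappa)w_jr$. Its summands are centered and bounded by $2\kappa/n$, and their variances sum to at most $(4\kappa^2+\kappa)w_j^2r/n$. By (A.1), the event (9) fails with probability at most

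$$2e^{-y}+2\sum_{j\ge0}e^{-yw_j^2},\qquad y=c\delta^2nr .$$

We may assume $y\ge1$, since otherwise the theorem is trivial. As $w_j^2\ge1+j\delta$, the last expression is at most $(C/\delta)e^{-y}$.

Assume (9), and suppose that $\hat r_u>gr$, where $g=(1+\varepsilon)\Gamma(\lambda\tau)$. By (B.1), some $f\in\mathcal L^s$ satisfies

$$\hat L_u(f^2)\le gr,\qquad \hat S_n(f)\ge\lambda gr .$$

Write $L(f^2)=w^2r$ with $w\ge0$. Rescaling $f$ in the first inequality of (9) gives $g\le(1+\delta)\max(1,w)$. Since $g>1+\delta$, it follows that $w\ge g/(1+\delta)>1$.

Choose $j$ with $w\le w_j\le(1+\delta)w$. Since $\lambda(\tau+\kappa)\le\lambda+1$, the second inequality of (9) gives

$$\hat D_u(f)=\hat J(f)-\kappa\hat S_n(f)\le\big[\lambda\tau w+\lambda\kappa(w-g)+K\delta w^2\big]r .$$

Apply (6), with $\nu$ the empirical measure of $Z_{n+1},\dots,Z_N$. Using $B\le2$ and $\lambda\kappa\le1$, we obtain

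$$w^2\le Ag+B\lambda\tau w+2(w-g)_++2K\delta w^2 .$$

Write $\max(w,g)=gx$, with $x\ge1$. Then $(1-2\delta)g^2x^2\le w^2\le g^2x^2$, and division by $g$ gives

$$\big(1-(2K+2)\delta\big)\,gx^2\le A+2(x-1)+B\lambda\tau x\le(A+B\lambda\tau)x^2=\Gamma(\lambda\tau)x^2 .$$

The second inequality uses $A(x^2-1)\ge2(x-1)$. We conclude that $(1-\varepsilon/3)(1+\varepsilon)\le1$, which is false for $0<\varepsilon\le1$. ∎

The estimator does not need to know $\theta$. As an example, suppose that the fixed point decays at the parametric rate, $r_{mn}^*\le r_n^*/m$, so that $\tau=1/(1+\sqrt m)$. For ternary spaces and $\lambda=1$, the ratio $2$ of Theorem 3.6 becomes $\sqrt2$ with $n$ unlabeled samples, $4/3$ with $3n$, and $12/11$ with $99n$.

## 5. Optimality of the ratios

We now show that no estimator improves on the ratios of Theorems 3.6 and 4.2. We construct a space of losses and a family of distributions, compute their fixed points, and show that the data cannot tell the distributions apart. The last step is Le Cam's mixture argument, applied to the classical construction of limited independence by random polynomials (Joffe, 1974).

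**Theorem 5.1.** *Fix either $m=\theta=\tau=1$, or an integer $m\ge2$, a number $\theta\in(1/m,1]$ and $\tau=(m\theta-1)/(m-1)$. Let $p_n\to0$ with $np_n\to\infty$. For all large $n$ there are a finite space $\mathcal L$ of $[0,1]$-valued losses ($\{0,1\}$-valued in the ternary case) and a finite family $\mathcal M$ of distributions with the following properties, in which implied constants may depend on $\lambda,m,\theta$.*

*(I) The pseudo-dimension of $\mathcal L$ is $O(np_n)$. Uniformly over $\mathcal M$, we have $r_n^*\asymp p_n$ and $r_{mn}^*/r_n^*\to\theta^2$.*

*(II) For every $G<\Gamma(\lambda\tau)$ and every sequence of possibly randomized estimators $\tilde r$ that know $\mathcal L$ and $\mathcal M$ and observe $mn$ labeled samples,*

$$\limsup_{n\to\infty}\ \min_{\mu\in\mathcal M}\mathbb P_\mu\{r_n^*\le\tilde r\le Gr_n^*\}\le\frac12 .$$

*(III) One can arrange that all members of $\mathcal M$ have the same input distribution. Alternatively, one can arrange that the losses do not depend on the label.*

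**Proof.** *Parameters.* Write $p=p_n$, $N=mn$ and $\Gamma=\Gamma(\lambda\tau)$. Let $(a,b)=(0,\Gamma^{-1/2})$ in the general case and $(a,b)=(1/(\lambda\tau),0)$ in the ternary case. In both cases $\beta=a+b^2$ satisfies

$$1-b=\lambda\tau\beta,\qquad a+1=\Gamma\beta. \tag{10}$$

Take a prime $q\ge n^3$, and put $d=\lceil2Np\rceil$ and $k=\lfloor\lambda(1-\tau)\beta np/2\rfloor$.

*Distributions.* The sample space is the disjoint union of a point $z_0$, the plane $\mathbb F_q^2$, and a set $\mathcal Z_1$ of $q$ points. Every distribution gives these parts the masses $ap$, $p$ and $1-(a+1)p$, and is uniform on $\mathcal Z_1$. On the plane, $\mu_0$ is uniform, while $\mu_\pi$ is uniform on the graph of a polynomial $\pi$ of degree less than $d$. The family $\mathcal M$ consists of $\mu_0$ and all the $\mu_\pi$.

*Losses.* A loss is indexed by such a polynomial $\pi$, a subset $E$ of its graph with $|E|\le d$, and a set $V\subset\mathcal Z_1$ with $|V|\le k$. It equals $b$ on $\operatorname{graph}(\pi)\setminus E$. It equals $1$ on the rest of the plane and at $z_0$. On $\mathcal Z_1$ it is the indicator of $V$.

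A shattered subset of the plane must lie on one graph. If it had more than $2d$ points, the value $b$ could not be taken on exactly $d$ of them, because these points determine $\pi$ and the others would all belong to $E$. The pseudo-dimension is therefore at most $2d+k$.

*Second moments.* Put $v_\mu=(a+1)p$ for $\mu=\mu_0$ and $v_\mu=\beta p$ for $\mu=\mu_\pi$. Under $\mu_\pi$, call a loss *matched* if its polynomial is $\pi$. Under $\mu_0$, call every loss matched. Since $d/q\to0$ and $k/q=o(p)$, every loss has $L(\ell^2)\ge(1-o(1))v_\mu$, and every matched loss has $L(\ell^2)\le(1+o(1))v_\mu$.

*Rademacher sums.* Let $s\in\{n,N\}$. Among the first $s$ samples, let $N_+$ and $N_-$ count those in the plane with signs $+1$ and $-1$, and let $\Sigma_0$ be the sum of the signs at $z_0$. Put

$$H=\frac2s\big(\Sigma_0+N_+-bN_-+k\big).$$

Computing the mean and the variance, and using (10), shows that $H/p$ converges in $L^2$ to

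$$\gamma_s=\lambda\beta\Big(\tau+(1-\tau)\frac ns\Big),\qquad\text{so that}\qquad\gamma_n=\lambda\beta,\quad\gamma_N=\lambda\beta\theta .$$

If the samples in $\mathcal Z_1$ are distinct, then $\hat S_s(\ell)\le H$ for every $\ell$. This condition fails with probability at most $N^2/q=o(p)$, and $\hat S_s(\ell)\le2$ always.

With probability tending to one, the following also hold: at most $d$ samples fall in the plane, their first coordinates are distinct, and at least $k$ samples in $\mathcal Z_1$ have sign $+1$. In that case a matched loss attains $H$. Indeed, take a polynomial through all the samples in the plane, namely $\pi$ itself under $\mu_\pi$. Let $E$ consist of those with sign $+1$, and let $V$ consist of $k$ samples in $\mathcal Z_1$ with sign $+1$.

Thus $\mathbb E\max_\ell\hat S_s(\ell)_+=(1+o(1))\gamma_sp$, whether the maximum runs over all losses or only over the matched ones.

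*Fixed points.* It follows that, uniformly in $r>0$ and $\mu\in\mathcal M$,

$$\psi_s(r)=\mathbb E\max_{\ell\in\mathcal L}\Big[\min\Big\{1,\sqrt{r/L(\ell^2)}\Big\}\hat S_s(\ell)_+\Big]=(1+o(1))\,\gamma_sp\,\min\Big\{1,\sqrt{r/v_\mu}\Big\}.$$

Since $\gamma_sp/\lambda\le\beta p\le v_\mu$, we obtain $r_s^*=(1+o(1))\gamma_s^2p^2/(\lambda^2v_\mu)$. This proves (I), and by (10) it gives

$$r_n^*(\mu_\pi)=(1+o(1))\,\beta p,\qquad r_n^*(\mu_0)=(1+o(1))\,\beta p/\Gamma. \tag{11}$$

*Indistinguishability.* Draw $\pi$ uniformly at random. Its values at any $d$ distinct points are independent and uniform. With probability tending to one, at most $d$ of the $N$ samples fall in the plane and their first coordinates are distinct. Hence the total variation distance between $\mu_0^{\otimes N}$ and $\mathbb E_\pi\mu_\pi^{\otimes N}$ tends to zero.

By (11), $Gr_n^*(\mu_0)<\min_\pi r_n^*(\mu_\pi)$ for large $n$, so no value of $\tilde r$ succeeds under both $\mu_0$ and some $\mu_\pi$. The success probability under $\mu_0$ and the average success probability under $\mu_\pi$ therefore sum to at most $1+o(1)$. This proves (II).

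*Inputs and labels.* For the first arrangement in (III), regard a point of the plane as an input followed by a label, and give all other points the label $0$. The input distribution is then common to all of $\mathcal M$. A hypothesis either predicts a label, at cost $b$ if correct and $1$ otherwise, or outputs one of two symbols with fixed costs $0$ and $1$.

For the second arrangement, take the whole point as the input, let the label be $0$, and use the members of $\mathcal L$ as hypotheses with the absolute loss. ∎

Taking $m=1$ and the first arrangement shows that the ratio $\Gamma(\lambda)$ of Theorem 3.6 cannot be improved, even when the input distribution is known exactly.

Taking the second arrangement, with a parameter slightly smaller than $\theta$, shows that the ratio $\Gamma(\lambda\tau)$ of Theorem 4.2 cannot be improved under the condition $r_{mn}^*\le\theta^2r_n^*$. This remains true if the missing labels are revealed. At the endpoint $\theta=1/m$ the ratio is $1$, and there is nothing to prove.

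## 6. Conclusions

Unlike the global Rademacher Complexity, the local fixed point cannot in general be estimated with vanishing relative error. In the regime $nr_n^*\to\infty$, the optimal worst-case ratio is $\Gamma(\lambda)$, and localizing with $\hat W_n$ attains it from labeled samples alone. For losses with label-free squares and $m\ge1+\lambda$, unlabeled samples lead to the optimal ratio $\Gamma(\lambda\tau)$. Any risk bound that increases with $r_n^*$ can therefore be evaluated at $\hat r/(1-\varepsilon)$ or $\hat r_u/(1-\varepsilon)$, at the cost of the failure probabilities stated above.

The leading ratios are exact, but we have not optimized the constants $c$ and $C$. For $\lambda\le1$ the results cover every integer $m$, while for $\lambda>1$ the range $1<m<1+\lambda$ remains open. The lower bound with known input distribution uses a growing set of labels, and we do not know the optimal ratio in that setting when the labels are binary.

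## Appendix A. Known inequalities

**Concentration of suprema** (Klein & Rio, 2005, Theorems 1.1 and 1.2). Let $U=\sup_g\sum_ig_i(\xi_i)$, where the $\xi_i$ are independent and the supremum is countable. Suppose that $\mathbb Eg_i(\xi_i)=0$, $|g_i|\le b$ and $\sum_i\mathbb Eg_i(\xi_i)^2\le v$ for every $g$. Then, for $x>0$,

$$\mathbb P\{|U-\mathbb EU|\ge x\}\le2\exp\Big(-\frac{x^2}{2v+4b\,\mathbb EU+3bx}\Big).$$

In particular, if $b\le C/n$, $v\le C\rho/n$ and $\mathbb EU\le C\rho$, then

$$\mathbb P\{|U-\mathbb EU|\ge\delta\rho\}\le2e^{-c\delta^2n\rho}\qquad(0<\delta\le C). \tag{A.1}$$

**Convex distance** (Talagrand, 1995). For nonempty $T'\subset\{0,1\}^n$, let

$$d(s,T')=\sup_{a\ge0,\ \|a\|_2\le1}\ \min_{s'\in T'}\sum_{i:s_i\ne s_i'}a_i .$$

Under the uniform measure, for $x\ge0$,

$$\mathbb P(T')\,\mathbb P\{d(s,T')\ge x\}\le e^{-x^2/4}. \tag{A.2}$$

**Symmetrization and contraction with an offset.** For a countable uniformly bounded class, bounded numbers $a_f$ and a 1-Lipschitz map $\chi$,

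$$\begin{aligned}\mathbb E\sup_f\Big[a_f+\sum_i\big(\chi(f(Z_i))-L(\chi(f))\big)\Big]&\le\mathbb E\sup_f\Big[a_f+2\sum_i\sigma_i\chi(f(Z_i))\Big]\\&\le\mathbb E\sup_f\Big[a_f+2\sum_i\sigma_if(Z_i)\Big].\end{aligned} \tag{A.3}$$

The first inequality is the ghost sample argument, with $a_f/2$ assigned to each of the two samples. The second is the contraction inequality in the form of Meir and Zhang (2003, Lemma 5).

**Mecke formula** (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\eta$ with intensity $nP$ and a bounded measurable $F$,

$$\mathbb E\int F(z,\eta)\,\eta(dz)=n\int\mathbb EF(z,\eta+\delta_z)\,P(dz). \tag{A.4}$$

## Appendix B. Properties of the fixed points

Let $\psi$ be one of $\psi_n$, $\hat\psi$, $\hat\psi_u$, and let $\bar r$ be its fixed point. Rescaling within $\mathcal L^s$ shows that $\psi(r)/\sqrt r$ is non-increasing. Hence, for $\rho>0$,

$$\bar r>\rho\quad\Longrightarrow\quad\psi(\rho)>\lambda\rho. \tag{B.1}$$

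The function $\psi_n$ is positive, sub-root and at most $2$. Thus $r_n^*$ exists and is unique (Bartlett et al., 2005, Lemma 3.2), and

$$r_n^*\le2/\lambda,\qquad\psi_n(v)\le\lambda\sqrt{r_n^*v}\quad\text{for }v\ge r_n^*. \tag{B.2}$$

For $0<\delta\le1/9$ we have $(1-3\delta)^2/(1+3\delta)\ge1-9\delta$. Therefore

$$\psi\big((1+3\delta)r\big)\ge(1-3\delta)\lambda r\quad\Longrightarrow\quad\bar r\ge(1-9\delta)r. \tag{B.3}$$

Finally, (7) gives $\psi_{mn}\le\psi_n\le m\psi_{mn}$. The first inequality implies $r_{mn}^*\le r_n^*$. The second, with (B.2), implies $\lambda r_n^*\le m\lambda\sqrt{r_{mn}^*r_n^*}$. Thus

$$m^{-2}\le r_{mn}^*/r_n^*\le1. \tag{B.4}$$
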